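\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{invariant}{Invariant}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\W}{\mathcal{W}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Od}{\mathcal{O}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\CP}{\mathit{CPre}}
\newcommand{\lift}{\mathit{lift}}
\newcommand{\Lift}{\mathit{Lift}}
\newcommand{\best}{\mathit{best}}
\newcommand{\lL}{\mathsf{L}}
\newcommand{\lM}{\mathsf{M}}
\newcommand{\lR}{\mathsf{R}}
\newcommand{\head}[1]{\smallskip\noindent\emph{#1}}

\title{Set-Based Symbolic Algorithms for Parity Games,\\ One Rank at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

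\begin{document}
\maketitle

\begin{abstract}
A set-based symbolic algorithm sees a game only through set operations and a
one-step predecessor operation. For parity games with $n$ vertices and $d$
priorities, Chatterjee, Dvo\v{r}\'ak, Henzinger and Svozil showed that
quasi-polynomially many such operations and $O(d\log n)$ stored sets suffice. We
give a short proof of their theorem, with better bounds. Our algorithm keeps a
ranking function together with its lifted version and moves the former towards
the latter, one rank at a time. For every finite total order $\W$ of ranks and
every monotone lift function, it finds the least fixed point with $O(n|\W|)$
one-step operations and $O(n|\W|(d+\log|\W|))$ basic set operations, and it
stores $O(\log|\W|)$ sets besides the input. The original theorem follows by
taking the ordered progress measure of Fearnley et al. We also prove, using only
memoryless determinacy, that $n^{O(\log d)}$ symbolic operations and
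$O(\log d\cdot\log n)$ sets besides the input suffice.
\end{abstract}

\section{Introduction}

This paper gives a simpler proof of the main theorem of Chatterjee,
Dvo\v{r}\'ak, Henzinger and Svozil~\cite{CDHS} on solving parity games
symbolically.

\head{Parity games.}
Two players move a token through a graph whose $n$ vertices carry priorities
from $\{0,\dots,d-1\}$. The parity of the largest priority that recurs forever
decides the winner. Model checking for the modal $\mu$-calculus and reactive
synthesis both reduce to finding the vertices from which each player can force a
win.

\head{Symbolic algorithms and their resources.}
The graphs in these applications are often too large to list, so one computes
with implicitly represented sets of vertices. The cost of a \emph{set-based
symbolic algorithm} has three parts: its one-step (predecessor) operations, its
basic set operations, and its \emph{symbolic space}, the number of sets that it
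holds at one time.

\head{Previous results.}
Direct evaluation of the nested fixed point takes $O(n^d)$ operations and $O(d)$
sets~\cite{EL}. Chatterjee, Dvo\v{r}\'ak, Henzinger and
Loitzenbauer~\cite{CDHL} gave a symbolic version of Jurdzi\'nski's progress
measure algorithm~\cite{J}. The quasi-polynomial algorithm of Calude et
al.~\cite{CJKLS} then led to progress measures whose set $\W$ of ranks has size
$n^{O(\log d)}$, namely the succinct~\cite{JL} and the ordered~\cite{FJSSW}
progress measure. The results of~\cite{CDHS} bring these into the symbolic
model.
\begin{itemize}
\item \emph{The black box theorem} \cite[Theorem~1]{CDHS}. The least fixed point
of any progress measure can be computed with $O(n|\W|)$ one-step operations,
$O(dn|\W|)$ basic set operations and $O(n)$ symbolic space.
\item \emph{The main theorem} \cite[Theorem~3]{CDHS}. If $\W$ is the set of ranks
of the ordered progress measure, then the winning sets can be computed with
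$O(n|\W|)$ one-step operations, $O(d^2n|\W|\log n)$ basic set operations and
$O(d\log n)$ symbolic space.
\end{itemize}
Their proof maintains a search tree of sets and a list of active ranks, and it
verifies a three-part invariant in four lemmas. The main theorem further needs an
encoding adapted to the ordered measure, a second algorithm, and a proof that the
second algorithm simulates the first.

\head{Our contributions.}
We obtain both theorems from one loop. It rests on the following observation. If
some vertices are raised from rank $r$ to rank $r+1$, then only one of the sets
``rank greater than $s$'' changes. Constantly many one-step operations therefore
bring the \emph{whole} lifted ranking function up to date. The pending work is
the difference between two functions, so no list of it has to be kept, and the
invariant is a single chain of inequalities (Section~\ref{sec:alg}).

Writing the two functions in binary gives symbolic space $O(\log|\W|)$ for every
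progress measure (Section~\ref{sec:store}). For the ordered measure this is the
main theorem of~\cite{CDHS}, with the improvements shown in Table~\ref{tab}. The
proof consists of Lemma~\ref{lem:step}, Proposition~\ref{prop:count} and
Lemma~\ref{lem:bits}. Like the original proof, it takes the ordered measure and
its correctness from~\cite{FJSSW}. So that the quasi-polynomial bound does not
rest on this citation, Section~\ref{sec:self} also proves it from memoryless
determinacy alone.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{Set-based symbolic progress measure algorithms.}\label{tab}
\begin{tabular}{@{}llccc@{}}
\toprule
reference & measure & one-step & basic set operations & symbolic space\\
\midrule
\cite[Thm.~1]{CDHS}, Thm.~\ref{thm:linear} & any & $O(n|\W|)$ & $O(dn|\W|)$ & $O(n)$\\
\cite[Thm.~3]{CDHS} & ordered & $O(n|\W|)$ & $O(d^2n|\W|\log n)$ & $O(d\log n)$\\
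Thm.~\ref{thm:binary} & any & $O(n|\W|)$ & $O(n|\W|(d+\log|\W|))$ & $O(\log|\W|)$\\
Thm.~\ref{thm:main} & ordered & $O(n|\W|)$ & $O(n|\W|(d+\log d\log n))$ & $O(\log d\log n)$\\
\bottomrule
\end{tabular}
\end{table}

\head{Ideas taken from earlier work.}
Threshold sets, identity~\eqref{eq:cpre} and the charging of work to rank
increases come from~\cite{CDHL,CDHS}. The algorithm of~\cite{CDHL} also returns
to the lowest modified rank. A second copy of the ranking function is suggested
in~\cite[Remark~4]{CDHS} as a way to detect active ranks, at the price of a
further factor $|\W|$ in the basic set operations. Our binary representation is
the bit-sliced index of O'Neil and Quass~\cite{OQ}, and Jurdzi\'nski, Morvan and
Thejaswini~\cite{JMT} have used a binary encoding of a partition to save symbolic
space. The measure of Section~\ref{sec:self} is a presentation of that of
Jurdzi\'nski and Lazi\'c~\cite{JL}.

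\head{Other related works.}
The recursive algorithms of Lehtinen, Parys, Schewe and Wojtczak~\cite{LPSW} can
also be run symbolically, even with $O(\log d)$ sets~\cite{JMT}, which is fewer
than we use. Their analysis goes through attractors and the separation of
dominions. The resulting bound has roughly twice the exponent of $|\W|$, so it
gives neither of the two theorems above. Hausmann and Schr\"oder~\cite{HS} and
Arnold, Niwi\'nski and Parys~\cite{ANP} compute general nested fixed points with
quasi-polynomially many function evaluations. A recent preprint of Jha and
Chalasani~\cite{JC} needs only polynomially many evaluations when all other work
is free. It also notes that $2n+2$ queries reveal the predecessor operation of a
game. Those queries name individual vertices, which the present model does not
allow, and they copy the graph into ordinary memory.

\section{Preliminaries}

We use the setting of~\cite{CDHS}. Logarithms are binary, and bounds involving
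$\log n$ or $\log d$ are stated for $n,d\ge2$.

\subsection{Basic Definitions}

\head{Parity games.}
A parity game consists of a directed graph $(V,E)$ with $n$ vertices and no
sinks, a partition $V=V_\Ev\cup V_\Od$ between the players $\Ev$ and $\Od$, and a
priority function $\alpha\colon V\to C=\{0,\dots,d-1\}$. We put
$V_c=\alpha^{-1}(c)$ and write $\bar z$ for the opponent of player $z$. A
\emph{play} is an infinite path on which the owner of each vertex picks the next
one. Player $\Ev$ wins it if the largest priority seen infinitely often is even,
and $\Od$ wins it otherwise.

\head{Winning sets.}
Let $W_z$ be the set of vertices from which $z$ can force a win. We use
\emph{memoryless determinacy}~\cite{EJ}: the sets $W_\Ev$ and $W_\Od$ partition
$V$, and each player $z$ can fix one successor for every vertex of $V_z$ so as to
win all plays that start in $W_z$ and respect these choices.

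\subsection{Symbolic Model of Computation}

An algorithm is given $n$, $d$ and the sets $V_\Ev,V_\Od,V_0,\dots,V_{d-1}$. It
may do ordinary computation, but it accesses the game only through the
\emph{basic set operations} $\cup,\cap,\setminus,\subseteq,=$ and the
\emph{one-step operation}
\[
\Pre(S)=\{v\in V\mid v\text{ has a successor in }S\}.
\]
Two one-step operations yield the \emph{controllable predecessors}
\[
\CP_z(S)=\bigl(V_z\cap\Pre(S)\bigr)\cup\bigl(V_{\bar z}\setminus\Pre(V\setminus S)\bigr).
\]
The \emph{symbolic space} is the largest number of sets held at one time, apart
from the input sets. Counting those would add $d+2$, which is within the bound
$O(d\log n)$ of~\cite{CDHS}.

\subsection{Progress Measures}

\head{Ranks and lifting.}
A \emph{progress measure} is specified by a player $z$, a finite total order $\W$
of \emph{ranks} with greatest element $\top$, and a function
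$\lift\colon\W\times C\to\W$ that is monotone in its first argument. These data
are given to the algorithm, and evaluating $\lift$ takes no symbolic operations.
We number the ranks $0,\dots,N-1$ in increasing order, where $N=|\W|\ge2$.

A \emph{ranking function} is a map $g\colon V\to\W$, and ranking functions are
compared pointwise. Let $\best(g,v)$ be the maximum of $g$ over the successors of
$v$ if $v\in V_z$, and the minimum if $v\in V_{\bar z}$. Define
\[
\Lift(g)(v)=\lift(\best(g,v),\alpha(v)).
\]
The map $\Lift$ is monotone. By the Knaster--Tarski theorem it has a least fixed
point $\rho$, and $\rho\le\varphi$ whenever $\Lift(\varphi)\le\varphi$. In the
terminology of~\cite{CDHS}, $\rho$ is the least simultaneous fixed point of the
operators that lift a single vertex.

\head{Threshold sets.}
Write $[g>s]=\{v\in V\mid g(v)>s\}$. A maximum exceeds $s$ exactly when some term
does, and a minimum exactly when all terms do. Hence
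\begin{equation}\label{eq:cpre}
\CP_z([g>s])=\{v\in V\mid\best(g,v)>s\}.
\end{equation}

\section{A Black Box Algorithm with Unit Steps}\label{sec:alg}

\head{Key idea.}
Algorithm~\ref{alg} keeps a ranking function $g$ and its lifted version
$f=\Lift(g)$. It takes the lowest vertices on which $g$ lags behind $f$ and
raises them by one rank. Only one threshold set of $g$ changes,
and~\eqref{eq:cpre} shows where $f$ has to be corrected. The instruction
``$g\gets a$ on $Z$'' gives $g$ the value $a$ on the set $Z$ and keeps its other
values.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Lifting One Rank at a Time}\label{alg}
$g\gets0$ on $V$, and $f\gets0$ on $V$\label{l:zero}\;
\lForEach{$c\in C$ with $V_c\ne\emptyset$}{$f\gets\lift(0,c)$ on $V_c$\label{l:init}}
\While{$f\ne g$}{
  $r\gets$ the least rank with $[f>r]\ne[g>r]$\label{l:r}\;
  $X\gets[f>r]\setminus[g>r]$\;
  $Y\gets\CP_z([f>r])\setminus\CP_z([g>r])$\;
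  $g\gets r+1$ on $X$\label{l:g}\;
  \lForEach{$c\in C$ with $Y\cap V_c\ne\emptyset$}{$f\gets\lift(r+1,c)$ on $Y\cap V_c$\label{l:f}}
}
\Return $g$\;
\end{algorithm}

\subsection{Correctness}

\begin{proposition}[Correctness]\label{prop:correct}
Algorithm~\ref{alg} returns $\rho$ after fewer than $nN$ iterations.
\end{proposition}

The proof uses one invariant and one lemma.

\begin{invariant}\label{inv}
Whenever the loop condition is tested, $g\le f=\Lift(g)\le\rho$.
\end{invariant}

\begin{lemma}\label{lem:step}
Suppose that Invariant~\ref{inv} holds at the start of an iteration. Then
$X\neq\emptyset$, and the iteration
\begin{enumerate}
\item[(a)] changes $g$ from $r$ to $r+1$ on $X$, and nowhere else;
\item[(b)] changes $\best(g,\cdot)$ from $r$ to $r+1$ on $Y$, and nowhere else;
\item[(c)] preserves Invariant~\ref{inv}.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g,f$ be the functions before the iteration and $g',f'$ those after it.

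(a) Since $g\le f$, the choice of $r$ gives $[g>r]\subsetneq[f>r]$, so
$X\ne\emptyset$. Each $v\in X$ has $g(v)\le r<f(v)$. The threshold sets of $f$
and $g$ thus differ at the rank $g(v)$, and the minimality of $r$ forces
$g(v)=r$. This proves (a), and also $g\le g'\le f$.

(b) By (a), $[g'>r]=[f>r]$, and $[g'>s]=[g>s]$ for all $s\ne r$.
By~\eqref{eq:cpre}, the inequalities
\[
\best(g,v)\le s<\best(g',v)
\]
therefore hold exactly when $s=r$ and $v\in Y$. As $\best(g,v)\le\best(g',v)$ for
all $v$, this is (b).

(c) By (b), Line~\ref{l:f} makes $f'=\Lift(g')$. From $g\le g'\le f\le\rho$ and
monotonicity we get
\[
g'\le f=\Lift(g)\le\Lift(g')=f'\le\Lift(\rho)=\rho.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:correct}]
After Line~\ref{l:init} we have $g=0$ and $f=\Lift(g)\le\Lift(\rho)=\rho$. By
Lemma~\ref{lem:step}, the invariant always holds and each iteration increases
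$\sum_v g(v)$, which is less than $nN$. On exit $g=\Lift(g)\le\rho$, so $g$ is
the least fixed point.
\end{proof}

\subsection{Symbolic Resources}

The algorithm uses $f$ and $g$ only through three kinds of \emph{access}:
\begin{itemize}
\item \emph{Assign}: give $f$ or $g$ a constant value on a set.
\item \emph{Read}: return a threshold set of $f$ or $g$.
\item \emph{Compare}: given that $g\le f$, report $f=g$ or return the rank $r$ of
Line~\ref{l:r}.
\end{itemize}

\begin{proposition}\label{prop:count}
Algorithm~\ref{alg} makes $O(nN)$ accesses. Apart from them, it uses $O(nN)$
one-step operations, $O(dnN)$ basic set operations and $O(1)$ sets.
\end{proposition}

\begin{proof}
Line~\ref{l:init} makes $d$ tests and at most $n$ assignments. Charge each
assignment in Line~\ref{l:f} to a vertex $v\in Y\cap V_c$. By
Lemma~\ref{lem:step}(b), $\best(g,v)$ grows with every charge, so each vertex is
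charged fewer than $N$ times. The rest of an iteration consists of $O(1)$
accesses, four one-step operations and $O(d)$ basic set operations, on constantly
many sets. There are fewer than $nN$ iterations.
\end{proof}

\section{Storing the Ranks with Few Sets}\label{sec:store}

It remains to implement the accesses. The main theorem needs only the first of
the two representations below. With either one, any threshold set of the output
$\rho$ is available by one Read.

\subsection{Binary Representation}

Let $b=\lceil\log N\rceil$. We store $g$ as the sets $G_0,\dots,G_{b-1}$, where
$G_i$ contains the vertices $v$ for which bit $i$ of $g(v)$ is $1$. Bit $0$ is
the least significant. In the same way we store $f$ as $F_0,\dots,F_{b-1}$.

\begin{lemma}\label{lem:bits}
Each access takes $O(b)$ basic set operations and $O(1)$ further sets.
\end{lemma}

\begin{proof}
We describe Assign and Read for $g$; they are the same for $f$.

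\emph{Assign.} To execute $g\gets a$ on $Z$, replace each $G_i$ by $G_i\cup Z$ if
bit $i$ of $a$ is $1$, and by $G_i\setminus Z$ otherwise.

\emph{Read.} To compute $[g>s]$, start with $S=\emptyset$. For $i=0,\dots,b-1$,
replace $S$ by $S\cap G_i$ if bit $i$ of $s$ is $1$, and by $S\cup G_i$
otherwise. By induction, after step $i$ the set $S$ consists of the vertices $v$
with $g(v)\bmod2^{i+1}>s\bmod2^{i+1}$.

\emph{Compare.} Compute
$D=\bigcup_i\bigl((F_i\setminus G_i)\cup(G_i\setminus F_i)\bigr)$, the set on
which $f$ and $g$ differ. If $D=\emptyset$, report $f=g$. Otherwise $g<f$ on $D$,
so the required rank is $r=\min_{v\in D}g(v)$. Find its bits for
$i=b-1,\dots,0$ as follows. If $D\subseteq G_i$, then bit $i$ is $1$. If not,
then bit $i$ is $0$, and we replace $D$ by $D\setminus G_i$.
\end{proof}

Propositions~\ref{prop:correct} and~\ref{prop:count} and Lemma~\ref{lem:bits}
give the following theorem.

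\begin{theorem}\label{thm:binary}
For every parity game, finite total order $\W$ and monotone function $\lift$, the
least fixed point $\rho$ can be computed with $O(n|\W|)$ one-step operations,
$O(n|\W|(d+\log|\W|))$ basic set operations and symbolic space
$2\lceil\log|\W|\rceil+O(1)$.
\end{theorem}

\begin{remark}
Besides its sets and the workspace for evaluating $\lift$, this implementation
keeps only constantly many ranks, priorities and bit positions. It thus achieves
small non-symbolic space without the extra factor $|\W|$
of~\cite[Remark~4]{CDHS}.
\end{remark}

\subsection{Shared Threshold Sets}

With $O(n)$ sets the term $\log|\W|$ disappears, and we recover
\cite[Theorem~1]{CDHS}.

\begin{theorem}\label{thm:linear}
For every parity game, finite total order $\W$ and monotone function $\lift$, the
least fixed point $\rho$ can be computed with $O(n|\W|)$ one-step operations,
$O(dn|\W|)$ basic set operations and $O(n)$ symbolic space.
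\end{theorem}

\begin{proof}
Keep a table in ordinary memory. Its row $s$ holds pointers to $[f>s]$ and
$[g>s]$, and a bit that tells whether these sets are equal. Read and Compare then
need no set operations. Equal adjacent entries of a column share one stored set.
A column is a decreasing chain of subsets of $V$, so it uses at most $n+1$ sets.

Line~\ref{l:zero} makes all entries empty. By Lemma~\ref{lem:step}, each later
assignment raises a nonempty set $Z$ from a known common value $a$ to a value
$a'\ge a$. Indeed, $a$ is $0$ in Line~\ref{l:init}, $r$ in Line~\ref{l:g} and
$\lift(r,c)$ in Line~\ref{l:f}. For $s=a,\dots,a'-1$ in this order, replace entry
$s$ of the column by its union with $Z$; the column remains a chain. Each time,
compare the new set with its neighbors in the column and in the row, to restore
the sharing and the bit, and discard any set that has lost its last pointer. Such
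a replacement costs $O(1)$ basic set operations and enlarges one of the $2N$
entries, so there are at most $2nN$ of them in total. Now apply
Propositions~\ref{prop:correct} and~\ref{prop:count}.
\end{proof}

\section{Instantiating the Progress Measure}

\subsection{The Ordered Progress Measure}

The main theorem of~\cite{CDHS} is stated in terms of the ordered progress
measure. We need only the following published properties of it.

\begin{fact}[{Fearnley et al.~\cite[Sections 3 and 5--7]{FJSSW}}]\label{fact}
The ranks of the ordered progress measure are $\top$ and certain tuples in
$(C\cup\{\_\})^k$, where $k\le\lfloor\log n\rfloor+1$. They are totally ordered,
and the lift function (the ``antagonistic update'') is monotone. With $z=\Ev$,
the least fixed point has the value $\top$ exactly on $W_\Ev$.
\end{fact}

Here $|\W|\le(d+1)^k+1$, so $\log|\W|=O(\log d\cdot\log n)$, and
$W_\Ev=[\rho>N-2]$ is a single Read. Theorem~\ref{thm:linear} now gives
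\cite[Theorem~2]{CDHS}, and Theorem~\ref{thm:binary} gives the main theorem.

\begin{theorem}\label{thm:main}
Let $\W$ be the set of ranks of the ordered progress measure. The winning sets of
a parity game can be computed with $O(n|\W|)$ one-step operations,
$O(n|\W|(d+\log d\cdot\log n))$ basic set operations and $O(\log d\cdot\log n)$
symbolic space. In particular, $O(d^2n|\W|\log n)$ basic set operations and
$O(d\log n)$ symbolic space suffice.
\end{theorem}

\subsection{A Self-Contained Quasi-Polynomial Bound}\label{sec:self}

We now prove the quasi-polynomial bound without Fact~\ref{fact}. The ranks and
the halving argument are due to Jurdzi\'nski and Lazi\'c~\cite{JL}. We apply the
argument directly to a graph, in the spirit of universal graphs~\cite{CFGO}.

\head{The ranks.}
Order the words over $\lL<\lM<\lR$ lexicographically. A \emph{block} is a word in
$\{\lL,\lR\}^*\lM$. Let $T_{\ell,h}$ be the set of concatenations of $h$ blocks
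that have at most $\ell$ letters other than $\lM$. For $x\in T_{\ell,h}$ and
$0\le c\le2h$, the \emph{truncation} $x|_c$ is $x$ without its last
$\lfloor c/2\rfloor$ blocks. Of two words with equally many blocks, neither is a
proper prefix of the other. Removing equally many final blocks from both
therefore preserves $\le$. Write $x\rhd_c y$ if $x|_c\ge y|_c$, with strict
inequality when $c$ is odd.

\begin{lemma}\label{lem:label}
Let $\ell\ge-1$ and $h\ge0$. Let $H$ be a directed graph with fewer than
$2^{\ell+1}$ vertices whose edges have priorities in $\{0,\dots,2h\}$, such that
the largest priority on every cycle is even. Then there is a map
$\varphi\colon V(H)\to T_{\ell,h}$ with $\varphi(v)\rhd_c\varphi(w)$ for every
edge $(v,w)$ of priority $c$.
\end{lemma}

\begin{proof}
We use induction on $\ell+h$. If $H$ is empty, as it must be when $\ell=-1$,
there is nothing to prove. If $h=0$, map every vertex to the empty word.
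Otherwise delete the edges of priority $2h$, whose condition always holds. Now no
edge of priority $2h-1$ lies on a cycle. Hence the edges inside strongly
connected components have priority at most $2h-2$.

List the components so that every edge between two of them leads to the earlier
one. Let $K$ be the component at which the running total of vertices first
exceeds $|V(H)|/2$. Let $A$ and $B$ be the unions of the components before and
after $K$. Each has fewer than $2^\ell$ vertices. By induction, map the subgraphs
induced by $A$ and $B$ to $T_{\ell-1,h}$, and the one induced by $K$ to
$T_{\ell,h-1}$. Then prepend $\lL$ on $A$, $\lM$ on $K$ and $\lR$ on $B$. The
resulting words lie in $T_{\ell,h}$, and truncation at any $c<2h$ keeps their
first letter. An edge inside a part thus still satisfies its condition. An edge
between parts leads to a smaller first letter, so it satisfies its condition
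strictly.
\end{proof}

\head{The measure.}
Fix $\ell=\lfloor\log n\rfloor$, $h=\lfloor d/2\rfloor$ and $z=\Od$, and take the
ranks $T_{\ell,h}\cup\{\top\}$. Let $\lift(y,c)$ be the least $x\in T_{\ell,h}$
with $x\rhd_c y$, and let it be $\top$ if $y=\top$ or no such $x$ exists. Since
truncation preserves $\le$, this function is monotone, and for
$x,y\in T_{\ell,h}$ we have
\begin{equation}\label{eq:lift}
x\ge\lift(y,c)\iff x\rhd_c y.
\end{equation}

\begin{proposition}\label{prop:win}
For this measure, $\rho(v)\ne\top$ if and only if $v\in W_\Ev$.
\end{proposition}

\begin{proof}
Fix a memoryless strategy with which $\Ev$ wins from all of $W_\Ev$. The moves
that it allows from $W_\Ev$, including all moves of $\Od$, stay in $W_\Ev$. They
form a graph $H$, in which we give each edge the priority of its source. The
largest priority on each cycle of $H$ is even, because the strategy wins. Take
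$\varphi$ from Lemma~\ref{lem:label} and extend it by $\top$ outside $W_\Ev$.
Every $v\in W_\Ev$ has an edge $(v,w)$ in $H$ with
$\best(\varphi,v)\le\varphi(w)$. Hence~\eqref{eq:lift} gives
$\Lift(\varphi)\le\varphi$. It follows that $\rho\le\varphi$, so $\rho\ne\top$ on
$W_\Ev$.

Conversely, let $\rho(v_0)\ne\top$, and let $\Ev$ always move to a successor that
minimizes $\rho$. Every resulting play $v_0,v_1,\dots$ satisfies
$\rho(v_i)\ge\lift(\rho(v_{i+1}),\alpha(v_i))$ for all $i$. So the rank $\top$
never occurs, and $\rho(v_i)\rhd_{\alpha(v_i)}\rho(v_{i+1})$ by~\eqref{eq:lift}.
Let $c$ be the largest priority seen infinitely often. From some point on all
priorities are at most $c$, and then $\rho(v_i)|_c$ never increases. If $c$ were
odd, it would decrease infinitely often, which is impossible in a finite set.
Thus $\Ev$ wins from $v_0$.
\end{proof}

\begin{lemma}\label{lem:size}
$|T_{\ell,h}|\le\min\{(d+1)^\ell,\,3^{\ell+h}\}$.
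\end{lemma}

\begin{proof}
Padding with $\lL$ to length $\ell+h$ is injective, which gives the second bound.
For the first, write a word as $u_h\lM\cdots u_1\lM$ with $u_j\in\{\lL,\lR\}^*$.
In $u_j$, replace each $\lR$ by $2j-1$, an $\lL$ in the last position by $2j-2$,
and every other $\lL$ by a blank~$\_$. Concatenate the results and pad with
blanks to length $\ell$. This gives a tuple over $C\cup\{\_\}$. The tuple
determines the word: $u_j$ ends at the last entry from $\{2j-2,2j-1\}$, and it is
empty if there is no such entry.
\end{proof}

Theorem~\ref{thm:binary}, Proposition~\ref{prop:win} and Lemma~\ref{lem:size}
give the following theorem.

\begin{theorem}\label{thm:qp}
The winning sets of a parity game can be computed with $O(nN)$ one-step
operations, $O(nN(d+\log N))$ basic set operations and $O(\log N)$ symbolic
space, where
\[
N\le1+\min\bigl\{n^{\log(d+1)},\,3^{\log n+d/2}\bigr\}.
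\]
Thus $n^{O(\log d)}$ symbolic operations and $O(\log d\cdot\log n)$ symbolic
space always suffice. If $d\le\log n$, then polynomially many symbolic operations
and $O(\log n)$ symbolic space suffice.
\end{theorem}

\begin{remark}
In the tuples of Lemma~\ref{lem:size} the non-blank entries are non-increasing,
as they are in the ranks of the ordered measure. If $|\W|$ is taken to be the
number of such tuples of length $\lfloor\log n\rfloor+1$, then
Theorem~\ref{thm:qp} and this injection already give all bounds of
Theorem~\ref{thm:main}. Fact~\ref{fact} is needed only to state them for the
exact set of ranks in~\cite{FJSSW}, which depends on the number of vertices of
even priority.
\end{remark}

\section{Conclusion}

Raising ranks by single steps lets a symbolic algorithm maintain the lifted
ranking function exactly. Together with a binary representation, this proves the
main theorem of~\cite{CDHS} and gives symbolic space $O(\log|\W|)$ for every
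progress measure. We do not know whether $O(n|\W|)$ one-step operations can be
combined with the $O(\log d)$ symbolic space of~\cite{JMT}.

\end{document}
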